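# The Smallest Penalty Parameter in the Network Penalty Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the smallest penalty parameter with which some pivoting rule lets the network penalty method of Gamble, Conn and Pulleyblank solve a nondegenerate minimum cost flow problem in one run, from a given basis. At this value every successful run may need exponentially many pivots, although linearly many suffice at a larger value. For a network with $m$ edges the value can be approximated in polynomial time within a factor $2^{O(m)}$, and it is PSPACE–hard to approximate within $2^{m/9}$. The lower bounds concern runs in which the parameter is held fixed.

## 1. Introduction

Let $A$ be the incidence matrix of a connected directed graph with $n$ vertices and $m$ edges. The minimum cost flow problem (NFP) is to

$$\text{minimize } cx \quad\text{subject to } Ax=b,\quad 0\le x\le u .$$

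Gamble, Conn and Pulleyblank [10], building on Conn [7] and Bartels [2], solve it by pivots which preserve $Ax=b$ and decrease

$$\Phi_\alpha(x)=cx+\alpha\sum_e \max(0,\,-x_e,\,x_e-u_e).$$

Under their early termination condition, a nonbasic edge may move only into its range, and a run stops when no such move is profitable. If the flow is then feasible, it is optimal and we call the run *successful*. Otherwise $\alpha$ is raised and another run is made.

How to choose $\alpha$ is left open in [10]. The experiments reported there suggest taking the smallest value for which the first run succeeds. Because of early termination, this need not be the classical exact penalty threshold, and it depends on the starting basis and on the pivots chosen. We allow the most favourable choice of pivots. Thus, for a given problem and starting basis, $\alpha_{\min}$ denotes the infimum of those $\alpha>0$ for which a successful run exists.

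Our objective is to determine how small $\alpha_{\min}$ can be, what it costs to use it, and how well it can be estimated. For feasible, nondegenerate problems we prove the following.

i) There is a number $\beta$, computable in polynomial time, such that every successful run has at least $\beta/(2n\alpha)-1$ pivots, and a successful run exists whenever $\alpha>n^2\beta$. This determines $\alpha_{\min}$ within a factor $2n^33^m$.

ii) The ratio $\beta/\alpha_{\min}$ can be $2^{\Omega(m)}$, even from a feasible basis. Every successful run at $\alpha_{\min}$ is then exponentially long. In our example the bound in i) is attained within a factor $O(n^2)$, and $O(n)$ pivots suffice at $\alpha=\beta$.

iii) It is PSPACE–hard to approximate $\alpha_{\min}$ within $2^{m/9}$. So, unless P = PSPACE, the estimate in i) is best possible apart from the constant in the exponent.

iv) In ii) and iii), $\Phi_\alpha$ is unbounded below at the small values of $\alpha$, and only early termination makes success possible. There are also examples on five vertices in which $\Phi_\alpha$ is bounded below at $\alpha_{\min}$ and every successful run there is exponential. This persists if flow may be sent around arbitrary cycles, an extension proposed in [10].

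Exponential lower bounds for the simplex method are known for particular rules, on networks since Zadeh [15], and for classes of rules [3]. Predicting the course of a particular rule is NP–hard on networks [8] and PSPACE–complete for linear programs [1,9]. Shortest pivot sequences are NP–hard to find or to approximate [4,6]. On the other hand, Orlin [13] gave a network simplex rule whose number of pivots is polynomial in $n$ and $m$, so the network simplex method has no exponential lower bound valid for all rules. We know of no earlier results on $\alpha_{\min}$. Our bounds do not apply to a procedure which accepts failures and raises $\alpha$. They show that insisting on a single run with the least possible $\alpha$ can be exponentially expensive, whatever the rule.

Section 2 describes the algorithm and Section 3 proves i). Section 4 gives a construction which converts many small changes of the dual solution into one large change. Sections 5, 6 and 7 prove ii), iii) and iv).

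Parallel edges are allowed. A *flow* is any solution of $Ax=b$. An edge is *empty* if $x_e=0$ and *full* if $x_e=u_e$. A *basis* consists of a spanning tree and a choice of empty or full for every other edge. A problem is *nondegenerate* if no basis, feasible or not, has an empty or full tree edge. The *cost* of an oriented cycle is the cost of its forward edges less that of its backward edges. The difference of two flows is a positive combination of cycles, each of which changes every edge on it in the same direction as the difference does. We call this a *conformal decomposition*.

## 2. Network Penalty Algorithm

Consider a basis of a nondegenerate problem, with flow $x$. Let $c'_e$ be $c_e-\alpha$ if $x_e<0$, be $c_e+\alpha$ if $x_e>u_e$, and be $c_e$ otherwise. The dual solution $y$ satisfies $y_{h(e)}-y_{t(e)}=c'_e$ on the tree, where $h(e)$ and $t(e)$ are the head and tail of $e$.

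For nonbasic $e$, let $C_e$ be its fundamental cycle, oriented so as to move $x_e$ into its range. Let $d_e$ be the cost of $C_e$ with respect to $c'$. The edge is *eligible* if $d_e<0$.

A pivot chooses an eligible edge $e$ and sends flow around $C_e$. The slope of $\Phi_\alpha$ starts at $d_e$ and rises by $\alpha$ whenever an edge passes one of its bounds. The pivot stops at the $\lceil |d_e|/\alpha\rceil$–th bound, and the edge having that bound becomes nonbasic. If there are not that many bounds, the run ends unsuccessfully. Otherwise the run continues until no edge is eligible. Every pivot decreases $\Phi_\alpha$, so a run visits at most $3^m$ bases.

We use three preliminary statements.

(1) In every pivot, $|d_e|\le 2n\alpha$.

(2) A pivot on $e$ changes each difference $y_v-y_w$ by at most $|d_e|$.

(3) Call a pivot *short* if $|d_e|\le\alpha$. A short pivot from a feasible basis is a network simplex pivot. Its result is the unique feasible basis obtainable by exchanging $e$ for a tree edge or moving $e$ to its other bound.

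Statement (1) holds because a cycle has at most $2n$ bounds, and (3) follows from nondegeneracy.

For (2), consider the differences of $y$ across the edges of the old tree. Only those on $C_e$ change. Measured along $C_e$, each rises by $\alpha$ for every bound its edge passes. If the leaving edge is a tree edge, its difference also rises by the remainder $|d_e|-(\lceil |d_e|/\alpha\rceil-1)\alpha$. These changes are nonnegative and total at most $|d_e|$. Summing along the old tree path from $w$ to $v$ gives (2).

## 3. Bounds on the Penalty Parameter

Statements (1) and (2) say that $\alpha$ limits the length of a dual step, much as the box does in the Boxstep method [12]. We now measure how far the dual solution has to travel.

Let $x^0$ be the starting flow. For an edge which is nonbasic at the start, let $r_e$ be the cost of its initial cycle $C_e$ with respect to $c$. Put $r_e=0$ on the starting tree.

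**Definition:** $\beta$ is the least $t\ge0$ such that $r_e\ge -t$ for all $e$, and some feasible flow agrees with $x^0$ on every edge having $r_e>t$.

It can be found by $O(m)$ maximum flow computations. For a feasible starting basis it is simply the largest dual violation.

**Theorem 1** *In a feasible, nondegenerate problem, every successful run has at least $\beta/(2n\alpha)-1$ pivots, and a successful run exists for every $\alpha>n^2\beta$. Consequently*

$$\frac{\beta}{2n3^m}\le\alpha_{\min}\le n^2\beta .$$

**Proof.** Take a successful run with $q$ pivots and put $t=2n\alpha(q+1)$. Let $e$ be nonbasic at the start. Initially $|d_e-r_e|\le n\alpha$. By (1) and (2), each pivot changes $d_e$ by at most $2n\alpha$ until $e$ is first chosen.

If $e$ is ever chosen, (1) therefore gives $|r_e|\le t$. If it is not, then $d_e\ge0$ at the end, so $r_e\ge-t$, and the final flow agrees with $x^0$ on $e$. Hence $\beta\le t$. This proves the first assertion, and the left inequality follows from $q+1\le3^m$.

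For the second assertion we use a proximity argument of the kind introduced by Tardos [14]. Let $x^1$ be a feasible flow as in the definition of $\beta$, and let $x^*$ be optimal. In reduced costs for the starting tree, any change of a single edge from $x^1$ within its range costs at least $-\beta$ per unit. Every cycle in a conformal decomposition of $x^*-x^1$ has cost at most zero, so none contains an edge with $r_e>n\beta$. Thus $x^*$ agrees with $x^0$ outside $E'=\{e:r_e\le n\beta\}$.

Let $\alpha>n^2\beta$, and pivot on edges of $E'$ for as long as one is eligible. Every cycle in $E'$ has cost at most $n^2\beta$ in absolute value, so each pivot stops at a bound. Let $x$ be the flow reached.

Each cycle in a conformal decomposition of $x^*-x$ is a sum of cycles $C_e$ with $e\in E'$, and so has nonnegative cost with respect to $c'$. If $x$ were infeasible, one of these cycles would contain a violated edge. That cycle moves all its violated edges towards their ranges, so its cost would be at most $n^2\beta-\alpha<0$. Hence $x$ is feasible and $cx\le cx^*$. By nondegeneracy no edge is eligible, and the run is successful. □

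If $\Phi_\alpha$ is bounded below on the set of flows, every cycle has cost at most $n\alpha$ in absolute value, and so $\beta\le n\alpha$. We shall see that runs can nevertheless succeed with exponentially smaller $\alpha$.

## 4. Doubling Networks

We first give a device for excluding very small parameters. A *guard of strength* $\Gamma$ is a new vertex of demand 1, supplied from an old vertex by two parallel edges of capacity 2. One has cost $\Gamma$ and is basic. The other has cost 0 and is empty.

If $\alpha\ge\Gamma$, one short pivot makes the guard optimal. If $\alpha<\Gamma$, choosing the cheap edge either ends the run or fills that edge. In the latter case the expensive edge has negative flow, and the cheap edge is never eligible again. So no run with $\alpha<\Gamma$ succeeds.

**Definition:** A *host* is a nondegenerate problem with integer data, a feasible starting basis, and a distinguished tree edge $g$ of cost 0. We write $s_0$ and $t_0$ for the tail and head of $g$. We let $\Gamma\ge1$ be a bound on the absolute cost of every cycle of the host.

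The *doubling network* with $k$ levels over a host is obtained as follows. Here $n$ is the final number of vertices and $\varepsilon=1/(4n)$.

- For $i=1,\dots,k$ add vertices $s_i$ and $t_i$. Each receives an edge of cost 0 from $s_{i-1}$, which is basic, and an edge of cost $2^{i-1}$ from $t_{i-1}$, which is empty. These *level edges* have capacity 1.
- Add an empty edge $a$ from $s_k$ to $t_k$, of cost $-2^k$ and capacity $\varepsilon$.
- Add a guard of strength $\Gamma$ at $s_0$.
- Give every vertex other than $s_0$ an additional demand $2\varepsilon$, supplied by $s_0$.

The levels are joined as in Zadeh's network [15]. Here they act on the dual solution, in the manner of a cascade voltage multiplier.

In any basis, the flow on a tree edge differs from an integer by $\pm2\varepsilon j+\eta$, where $1\le j<n$ and $\eta\in\{0,\pm\varepsilon\}$. This quantity is nonzero and less than $1/2$ in absolute value. When $a$ is in the tree, $\eta=0$, so its flow is not $\varepsilon$ either. Thus the problem is nondegenerate. The additional demand does not affect the behaviour of the guard.

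Call a basis *standard* if it consists of a feasible basis of the host, one guard edge, and one level edge into each $s_i$ and $t_i$ for $i\ge1$, with the other guard and level edges empty. The edge $a$ may be empty or full. By the preceding paragraph every standard basis is feasible. Hence, by (3), each of the following short pivots leads from one standard basis to another:

- a pivot on a host edge, which acts as it does in the host alone;
- a pivot on a level edge, which replaces the other level edge with the same head;
- a pivot on $a$, which moves it to its other bound.

For $\alpha\ge\Gamma$, all pivots on host edges from a standard basis are short.

Write $\tau_i=y_{t_i}-y_{s_i}$. Level $i$ is *low* if $\tau_i<-2^i$ and *high* if $\tau_i>2^i$. Initially every $\tau_i$ is zero. In a standard basis $|\tau_0|\le\Gamma$, since $\tau_0$ is either zero or, up to sign, the cost of $C_g$.

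**Theorem 2** *Consider the doubling network with $k$ levels over a host.*

*a) Suppose that $q$ network simplex pivots take the host to an optimal basis. Suppose also that level 0 is low at $2^k$ moments of this sequence, and high at some moment between each two of them. Then for every $\alpha\ge\Gamma$ there is a successful run with $q+O(2^k)$ pivots. In particular $\alpha_{\min}=\Gamma$.*

*b) If $g$ remains basic in every sequence of network simplex pivots of the host, then $\alpha_{\min}\ge 2^k/(2n)$.*

**Proof.** A vertex of level $i\ge1$ is *lowered* if its level edge in the tree comes from $s_{i-1}$, and *raised* if it comes from $t_{i-1}$. Its dual value is $y_{s_{i-1}}$ in the first case and $y_{s_{i-1}}+\rho_i$ in the second, where

$$\rho_i=\tau_{i-1}+2^{i-1}.$$

Raising it is a short pivot when $-\alpha\le\rho_i<0$. Lowering it is a short pivot when $0<\rho_i\le\alpha$. Neither affects the dual solution in the host or at earlier levels.

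For a), we insert pivots into the given sequence one level at a time. Suppose that we have a sequence of short pivots, none at level $i$ or beyond, in which level $i-1$ is low $2j$ times with $2j-1$ high moments in between. With each of these high moments we associate two other moments.

1. The last earlier moment at which $\rho_i$ has just become negative. By (2), $-\alpha\le\rho_i<0$ there.
2. The moment just before $\rho_i$ next becomes nonpositive. By (2), $0<\rho_i\le\alpha$ there.

Both exist, since $\rho_i$ is positive initially and negative when level $i-1$ is low. The resulting $2j-1$ periods are disjoint, because the high moments are separated by low ones.

Raise a vertex at the beginning of each period and lower it at the end, using $s_i,t_i,s_i,\dots,s_i$ in turn. At each of the high moments $\rho_i>2^i$. There $\tau_i=-\rho_i$ if $s_i$ is raised, and $\tau_i=\rho_i$ if $t_i$ is raised. Thus level $i$ is low $j$ times, with high moments in between.

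After $k$ such steps, level $k$ is low at some moment. Just before $\tau_k$ first becomes at most $-2^k$, statement (2) gives

$$-\alpha\le d_a=-2^k-\tau_k<0 .$$

Insert a pivot there which fills $a$. It does not change the dual solution.

At the end of the sequence the host is optimal and all vertices are lowered. Make the pivot in the guard, and if $\rho_1<0$, raise both $s_1$ and $t_1$. These pivots are short. Now $\tau_i=0$ for all $i\ge1$, and no edge is eligible. Fewer than $2^{k+2}+4$ pivots have been added.

For b), the guard allows us to assume $\Gamma\le\alpha<2^k/(2n)$. Suppose the basis is standard, $g$ is basic, $a$ is empty and all vertices are lowered. Then every $\tau_i$ is zero, so no level edge is eligible. Also $d_a=-2^k$, so by (1) choosing $a$ ends the run unsuccessfully. Pivots in the host or the guard preserve these conditions. Hence $a$ is always eligible, and no run succeeds. □

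## 5. Rings and Counters

Our hosts are built from *rings*. A ring has two or more vertices arranged on a circle, and each gap between consecutive vertices is spanned by a *bundle* of edges, each directed clockwise or counterclockwise. A spanning tree has one edge from every bundle but one, which is called *open*. A cycle is either *local*, consisting of two edges of one bundle, or *round*, consisting of one edge of every bundle.

We specify the demands by giving the starting flow. The net clockwise flow through a bundle exceeds its starting value by an amount $z$ which is the same for all bundles. One bundle, the *drive*, is open at the start.

A *sweep* moves $z$ from 0 to some value $Z$, or back. To describe it, we divide $[0,Z]$ into intervals for each bundle, and name the edge which *serves* each interval by carrying the change of flow. At a division point, the edge going out of service has just reached a bound, and the edge coming into service leaves one. The points 0 and $Z$ count as division points of the drive only, and no two bundles share a division point. Each stretch between consecutive division points is then one network simplex pivot, provided that the serving edges form a cycle of negative cost in the direction of travel.

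A *counter* of size $\kappa$, step $\Delta$ and base cost $\gamma$ is a set of equally directed edges $e_0,\dots,e_{\kappa-1}$ of one bundle. Edge $e_i$ has capacity $2^i\Delta$ and cost $\gamma-i$, and is initially empty. We need two further statements.

(4) A counter can serve $2^\kappa-1$ successive intervals of length $\Delta$ in its own direction, provided that each has a division point of another bundle in its interior. This takes at most one additional pivot per interval on average.

To see this, let the full edges represent in binary the number of intervals served so far. Bring the first empty edge $e_i$ into service. At the interior division point, $e_i$ is basic with some flow $\theta$, where $0<\theta<\Delta$. Now empty $e_0,\dots,e_{i-1}$ into $e_i$, one local pivot each. These cycles have negative cost. The flow on $e_i$ becomes $(2^i-1)\Delta+\theta$, so it becomes full exactly at the end of the interval. Each local pivot empties an edge filled at the end of an earlier interval, which gives the count.

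(5) If all capacities are multiples of 10, and the net flow across no minimal cut is a multiple of 10, then the problem is nondegenerate.

Indeed, the net flow across a cut is the same for all flows. If a tree edge were at a bound, the net flow across its fundamental cut would be a multiple of 10.

**Theorem 3** *For every $k\ge4$ there is a nondegenerate problem with $2k+3$ vertices and $6k+7$ edges, and a feasible starting basis, for which $\beta=2^k$ and $\alpha_{\min}=2k+4$. For every $\alpha\ge 2k+4$ there is a successful run with $O(2^k)$ pivots, and every successful run has at least*

$$\frac{2^k}{(4k+6)\alpha}-1$$

*pivots. For $\alpha\ge2^k$ there is a successful run with $2k+5$ pivots.*

**Proof.** The host is a ring with two bundles. The drive has one counter in each direction, of size $k+1$, step 10 and base cost $-2$. The other bundle has two clockwise edges $g$ and $g'$ of cost 0 and capacity 10, with flows 5 and 0. This host is nondegenerate by (5), and we may take $\Gamma=2k+4$. Form the doubling network with $k$ levels. Its largest dual violation is that of $a$, so $\beta=2^k$, and Theorem 1 gives the lower bound.

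Sweep over $[0,10]$ and back $2^{k+1}-1$ times. The counter in the direction of travel serves the whole interval, $g$ serves $[0,5]$, and $g'$ serves $[5,10]$. When $z=5$, the tree of the host is a single counter edge. Hence $\tau_0\ge2$ there in each clockwise sweep, and $\tau_0\le-2$ in each counterclockwise sweep. At the end all counter edges are full and $g$ is basic, so the host is optimal. Theorem 2a) now applies.

If $\alpha\ge2^k$, pivot on $a$ and in the guard at once. Then enter a clockwise counter edge, which replaces $g$. For as long as possible, enter an empty edge of the counter which does not contain the basic edge. Each such pivot fills a counter edge, and the clockwise counter always carries 5 units more than the other. So this continues until only one counter edge is not full. Entering $g$ then fills that edge. There are $2k+5$ pivots in all. □

## 6. Hardness of Approximation

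By Theorem 2, it suffices to construct hosts for which it is hard to decide which of its two cases holds.

We use the following result of Hearn and Demaine [11, Corollary 6 and Theorem 12 of the arXiv version]. Let $Q$ be a simple cubic graph with edge weights 1 and 2. An orientation is *legal* if the edges directed towards each vertex have total weight at least 2. It is PSPACE–complete to decide whether one given legal orientation can be changed into another by reversing one edge at a time, through legal orientations.

It is convenient to split each reversal in two. The *nodes* are the elements of $X_1=V(Q)$ and $X_2=E(Q)$, and a *link* is an incident pair $(v,e)$. A *state* of $v\in X_1$ is a set of links at $v$ whose edges have total weight at least 2. A state of $e\in X_2$ is a nonempty set of links at $e$. A *configuration* gives each node a state, so that every link is held by exactly one of its two nodes. A *transfer* changes one configuration into another by moving one link. The states of $X_1$ determine the configuration.

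A legal orientation gives the configuration in which each vertex holds the links of its incoming edges. A reversal is then two transfers. Conversely, along a sequence of transfers, direct each edge towards the end which most recently held a link of that edge. These orientations are legal, and consecutive ones differ in at most one edge. So it is PSPACE–hard to decide whether transfers lead from an initial configuration to a different *target* configuration.

We encode transfers by equal sums, an idea used for subset sums by Cardinal, Demaine, Eppstein, Hearn and Winslow [5]. Number the nodes and then the links by $0,\dots,N-1$. For a state $\sigma$ of a node $v$, let $D(\sigma)$ be the set of links on which it differs from the target state of $v$. Define its *weight* by

$$w(\sigma)=\begin{cases}3^v-\sum_{\ell\in D(\sigma)}3^\ell&\text{if } v\in X_1,\\[2pt] 3^v+\sum_{\ell\in D(\sigma)}3^\ell&\text{if } v\in X_2.\end{cases}$$

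In a configuration, each link differs from the target at both its nodes or at neither. Also, ternary expansions with digits $0,\pm1$ are unique. These two facts give the following.

(6) Distinct states have distinct weights. Every configuration has total weight $\Omega=\sum_v3^v$, the sum being over all nodes. Among the states of nodes of $X_2$, the $|X_2|$ target states are the lightest.

(7) Let $\sigma_1,\sigma_2$ be states of nodes of $X_1,X_2$ in a configuration. Let $\sigma_1',\sigma_2'$ be any states of nodes of $X_1,X_2$ with the same total weight. Then replacing the first pair by the second either changes nothing or is a transfer. Every transfer arises in this way.

For (7), the digits of the sum identify both nodes, and determine both states except on a link joining the two nodes. The digit of that link is zero, so it is still held by exactly one of them.

**Theorem 4** *Given a nondegenerate problem with $m$ edges, a feasible starting basis and a number $\Gamma$, it is PSPACE–hard to distinguish $\alpha_{\min}=\Gamma$ from $\alpha_{\min}>2^{m/9}\Gamma$.*

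**Proof.** The proof has four parts. We construct a host, treat the two possible answers, and then choose the number $k$ of levels.

*The host.* Put $\kappa=k+N+2$, $M=\kappa+1$ and $H=2M3^N$. The number $S$ is fixed below. Take a ring with five bundles.

- The drive has four counters of size $\kappa$. In each direction there is a *strong* one, with step 10 and base cost $-H$, and a *weak* one, with step $S-10$ and base cost $-1$.
- The *marker* has two clockwise edges of cost 0. The first has capacity 20 and flow 5. The second has capacity $S$ and is empty.
- For $j=1,2$, bundle $B_j$ has a counterclockwise edge of capacity $S$ and cost $Mw(\sigma)$ for each state $\sigma$ of a node of $X_j$. It is full if $\sigma$ belongs to the initial configuration, and empty otherwise.
- Bundle $B_3$ has one empty clockwise edge of capacity $S$ for each distinct number $w(\sigma_1)+w(\sigma_2)$, where $\sigma_j$ is a state in $B_j$. This number is the weight of the edge, and its cost is $M$ times its weight.

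Each $B_j$ also has two clockwise *spare* edges of cost 0 and capacity 10. The first has flow $10-\ell_j$, where $(\ell_1,\ell_2,\ell_3)=(1,3,4)$, and the second is empty.

Finally, redirect the edges of the target states in $B_1$ to a new vertex $s_0$. Join $s_0$ to their former head by an edge $g$ of cost 0 and capacity $|X_1|S$, which carries one unit more than those edges together. The starting tree consists of $g$, the first marker edge and the three first spare edges. While $g$ is basic, contracting it restores the ring.

Write each capacity and starting flow as an integer multiple of $S$ plus a remainder independent of $S$. Let $R$ be the sum of the absolute values of all these remainders, and put $S=10R$.

The cut around $s_0$ carries net flow 1. Every other minimal cut consists of two bundles, where $B_1$ may be cut either at its target edges or at $g$. Modulo 10, the clockwise flows through the drive, the marker, $B_1$, $B_2$ and $B_3$ are $0$, $5$, $9$ or $8$, $7$ and $6$. These are distinct, so the host is nondegenerate by (5). Every weight is less than $3^N/2$ in absolute value, so we may take $\Gamma=2(H+\kappa)$.

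*If the target can be reached, Theorem 2a) applies.* Take a shortest sequence of transfers. It has fewer than $2^N$ terms. For each transfer, replacing $\sigma_1,\sigma_2$ by $\sigma_1',\sigma_2'$, sweep over $[0,S+10]$ and back as follows.

- The strong counters serve $[0,10]$ and $[S,S+10]$, and the weak counters serve $[10,S]$.
- The marker changes edges at 15.
- In $B_j$, the first spare edge serves $[0,\ell_j]$ and the second serves $[S+\ell_j,S+10]$.
- For $j=1,2$, the middle interval is served by emptying $\sigma_j$ on the way out and filling $\sigma'_j$ on the way back. In $B_3$ it is served both ways by the edge of weight $w(\sigma_1)+w(\sigma_2)$.

On $[10,S]$ the costs of the three weighted edges cancel, and the weak counter makes the cycle negative. Elsewhere the strong counter outweighs the other edges. The condition of (4) holds in each interval of the drive.

The edge $g$ first becomes full in the last return sweep, at $z=2$. It leaves the tree, and $s_0$ remains attached by one target edge. Finish this sweep with the first spare edge of $B_1$.

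Now sweep over $[0,10]$ and back $2^k$ times. Use only the strong counters, the first marker edge and the spare edges, which change at 2, 3 and 4. The counters are large enough, since $2^{N+1}+2^k<2^\kappa$.

At $z=2$ the bundle $B_1$ is open. The tree path between the ends of $g$ then consists of one target edge, one strong counter edge, and edges of cost 0. Hence $|\tau_0|>1$, with opposite signs in the two directions of travel. So level 0 is alternately high and low, $2^k$ times each. Continue with any network simplex pivots to an optimal basis.

*If the target cannot be reached, Theorem 2b) applies.* Consider a sequence of network simplex pivots of the host which ends when $g$ first leaves the tree. We show that the target can be reached.

A basic solution $x$ is obtained from $x^0$ by sending $x_e-x_e^0$ units through each nonbasic edge $e$ and around its fundamental cycle. Therefore each $x_j$ is within $R$ of a multiple $S\bar x_j$ of $S$. A pivot which sends $\theta$ units changes $\bar x$, along its cycle, by the integer nearest to $\theta/S$. Call the pivot *large* if this integer is not zero. A large pivot sends at least $S-2R$ units, so it uses no spare edge, no strong counter edge, and not the first marker edge.

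Let $W$ be the total weight of the weighted edges having $\bar x_j=1$. Initially $W=\Omega$. If a large pivot uses a weighted edge, the cost of its cycle differs by at most $\kappa$ from $M$ times the change in $W$. This cost is negative and $M>\kappa$, so $W$ never increases.

Every large round pivot uses the second marker edge. These pivots are therefore alternately clockwise and counterclockwise, beginning clockwise. After an even number of them, the numbers of weighted edges with $\bar x_j=1$ in $B_1,B_2,B_3$ are $|X_1|,|X_2|,0$. After an odd number they are $|X_1|-1,|X_2|-1,1$.

The edge $g$ cannot become empty, so it leaves the tree full. At that moment all $|X_1|$ target edges of $B_1$ have $\bar x_j=1$. Thus the number of large round pivots is even, and (6) gives $W\ge\Omega$. It follows that $W$ has been constant throughout.

Weights within a bundle are distinct, so there has been no large local pivot in $B_1$, $B_2$ or $B_3$. In terms of $\bar x$, each large clockwise pivot empties two state edges and fills the edge of $B_3$ having their total weight. The next large round pivot empties that edge and fills two state edges of the same total weight. By (7), these pairs of pivots describe a sequence of transfers. It ends with the target states on $X_1$, and hence at the target configuration.

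*The choice of $k$.* The doubling network has $n=2k+7$ vertices and $m=8k+m_0$ edges, where $m_0$ is polynomial in $N$ and independent of $k$. By Theorem 2, either $\alpha_{\min}=\Gamma$ or $\alpha_{\min}\ge2^k/(2n)$, according as the target can or cannot be reached.

We have $\log_2(2n\Gamma)=O(N+\log k)$. Taking $k$ to be a sufficiently large constant multiple of $m_0+N$ gives $2^k/(2n)>2^{m/9}\Gamma$. All the data have polynomial length. □

## 7. Bounded Penalty Functions

When $\Phi_\alpha$ is bounded below, Theorem 1 gives no lower bound on the number of pivots. Successful runs can still be forced to be long, now because each step moves little flow. In the following theorem, a *cycle step* sends flow around any cycle, fundamental or not, for as long as $\Phi_\alpha$ decreases.

**Theorem 5** *For integers $k\ge2$ and $V>3k$ there is a nondegenerate problem with five vertices and $4k+7$ edges, and an infeasible starting basis, for which $\alpha_{\min}=V+3k$. For $V+3k\le\alpha\le2V$, the function $\Phi_\alpha$ is bounded below on the set of flows and a successful run exists, but at least $2^{k-1}$ cycle steps are needed to reach any feasible flow. For $\alpha>2V+2k$ there is a successful run whose length is polynomial in $k$.*

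**Proof.** Take a ring with three bundles, in which all counters have size $k$.

- The drive has two counters of step 20. The clockwise one has base cost $-V$, and the counterclockwise one has base cost $-k-1$.
- The marker has two clockwise edges of cost 0, with capacities 10 and 20 and flows 5 and 0.
- The *load* has one counter in each direction, of step 10 and base cost $k$. It also has two clockwise spare edges of cost 0 and capacity 10, with flows 8 and 0.

Redirect the clockwise load counter to a new vertex. Join that vertex to the former head by an edge $p$ of cost $2V$ and capacity 10. Choose the demands so that $x_p=Y-Y^*$, where $Y$ is the total flow on this counter and $Y^*=10(2^k-1)-3$. The edge $p$ and the first marker and spare edges are basic. Add a guard of strength $\Gamma=V+3k$.

Modulo 10, the clockwise flows through the three bundles are $0$, $5$, and $8$ or $1$, according to where the load is cut. The cut around the new vertex carries $Y^*$. So (5) applies to the ring, and the guard is clearly nondegenerate.

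Let $\Gamma\le\alpha\le2V$. Every cycle has cost at least $-\alpha$ times its number of edges, so $\Phi_\alpha$ is bounded below. While $p$ is the only violated edge, $c'_p=2V-\alpha$ lies in $[0,V-3k]$, and every cycle has cost at most $\Gamma$ in absolute value with respect to $c'$. Thus no cycle step takes another edge out of its range before $x_p$ reaches zero.

A local cycle which increases $x_p$ has positive cost. So every step which increases $x_p$ uses a marker edge, and removes at most 20 units of its violation. As $Y^*/20>2^{k-1}-1$, the lower bound follows.

For a successful run, sweep repeatedly over $[0,20]$ and back. The drive counters serve the whole interval, and the marker changes edges at 5. The load counters serve $[2,12]$, and the spare edges serve the two ends. The clockwise cycles have cost at most $-V+k+c'_p<0$, and the counterclockwise cycles have cost at most $-1$.

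In clockwise sweep number $2^k-1$, the edge $p$ reaches zero at $z=9$ and leaves the tree. The basis is now feasible. From then on $d_p\ge2V-\Gamma>0$ and all other pivots are short, so the run ends successfully. Together with the guard, this gives $\alpha_{\min}=\Gamma$.

Finally let $\alpha>2V+2k$. Two short pivots bring $z$ to 5, with a load counter edge basic. Now repeatedly enter an empty edge of the load counter which does not contain the basic edge. Such an edge exists while $Y<Y^*$, since the two counters carry $Y$ and $Y-3$. These cycles have cost between $-\alpha$ and $2V-\alpha+2k<0$, and each pivot fills an edge or makes $p$ leave. A feasible basis is therefore reached within $2k$ further pivots. Orlin's rule [13], applied to the network without $p$, completes the run in polynomially many short pivots. □
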